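# A Short Proof of the Empirical Moments Bounds for Pessimistic Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns offline contextual bandits, in which the risk of a new policy must be certified from data logged by another one. The core result of Sakhi, Aouali, Alquier and Chopin (2024) is a family of empirical upper bounds on this risk, one for each regularizer $h$ and each moment order $L$. We prove the whole family in two short steps. Markov's inequality is applied once, to a product that involves neither $h$ nor $L$. An integrated geometric sum then shows that every bound in the family lies above the resulting one, which is the Logarithmic Smoothing (LS) bound. The proof needs no auxiliary lemma and keeps every constant. It also gives more: the bounds hold simultaneously, and LS is the tightest of them on every dataset. As by-products, we find the optimal regularizer at every finite order, and we show that lying above LS is necessary for a bound of this shape to be valid.

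## 1 Introduction

Interactive systems keep records of the contexts they saw, the actions they took and the costs they paid. The offline contextual bandit model describes how to assess a new policy from such records before deploying it [3]. The standard tool is inverse propensity scoring (IPS) [2]. Its importance weights can be large, so they are usually regularized, for instance by clipping [3], exponential smoothing [5] or implicit exploration [6].

When mistakes are expensive, an estimate should come with a guarantee. *Pessimistic* methods therefore work with a high-probability upper bound on the risk, whether the task is off-policy evaluation (OPE), selection or learning [4, 6, 7]. Sakhi et al. [1] proved such bounds for a large class of regularized IPS estimators, using any even number $2L$ of empirical moments. Optimizing the case $L=\infty$ led them to the LS estimator, which has since been extended to other score functions [8] and to sequential data [9].

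The proof in [1] first establishes the monotonicity of a normalized Taylor remainder. It uses this to control a moment-generating function for each pair $(h,L)$, and then applies Chernoff's inequality. A second Chernoff argument covers $L=\infty$, and further arguments compare the bounds with one another. We go in the opposite direction. The LS bound is Markov's inequality for a single product, and every other bound in the family is a *deterministic* relaxation of it. Both ingredients are classical and appear in some form in [1] (see Appendix B). Our contribution is to show that, used in this order, they make the rest of the argument unnecessary.

Section 2 fixes the notation. Section 3 states the main bound, compares the two proofs and draws some consequences. Section 4 concludes. Complete proofs are in Appendix C, and the main result needs only Appendix C.1.

## 2 Setting and background

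**Offline contextual bandit.** A policy $\pi$ assigns to each context $x$ a distribution $\pi(\cdot|x)$ on a finite action set. The logged data are $n$ i.i.d. triples $(x_i,a_i,c_i)$. The context $x_i$ has law $\nu$, and the action $a_i$ is drawn from the *behavior policy* $\pi_0(\cdot|x_i)$. The cost $c_i\in[-1,0]$ has conditional mean $c(x_i,a_i)$, where $c(\cdot,\cdot)$ takes values in $[-1,0]$. The *risk* of a fixed target policy $\pi$ is

$$R(\pi)=\mathbb E_{x\sim\nu}\Big[\sum_a\pi(a|x)\,c(x,a)\Big].$$

**Regularized IPS.** Write $p_i=\pi(a_i|x_i)$ and $q_i=\pi_0(a_i|x_i)$. We discard the null event on which some $q_i$ vanishes. The IPS terms are $z_i=p_ic_i/q_i\le0$, and

$$\mathbb E[z_i]=\mathbb E_{x\sim\nu}\Big[\sum_{a:\ \pi_0(a|x)>0}\pi(a|x)\,c(x,a)\Big]\ \ge\ R(\pi),\tag{1}$$

because the omitted terms are nonpositive. In particular, no coverage assumption is needed. As in [1], a *regularizer* is a function $h$ such that

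$$pc/q\le h(p,q,c)\le 0\qquad\text{for all }p\in[0,1],\ q\in(0,1],\ c\in[-1,0].\tag{C1}$$

We set $h_i=h(p_i,q_i,c_i)$, so that $z_i\le h_i\le0$. The regularized IPS estimator and its empirical moments are

$$\hat R^h_n(\pi)=\frac1n\sum_{i=1}^nh_i,\qquad \hat{\mathcal M}^{h,\ell}_n(\pi)=\frac1n\sum_{i=1}^nh_i^\ell .$$

## 3 Pessimistic off-policy evaluation

### 3.1 Preliminaries and the unified risk bound

Fix $\lambda>0$ and $\delta\in(0,1]$. The function $\psi_\lambda(x)=(1-e^{-\lambda x})/\lambda$ is increasing and satisfies $\psi_\lambda(x)\le x$. The bounds of [1], for an integer $L\ge1$ and for $L=\infty$, are

$$U^{\lambda,h}_L(\pi)=\psi_\lambda\Big(\hat R^h_n(\pi)+\sum_{\ell=2}^{2L}\frac{\lambda^{\ell-1}}{\ell}\hat{\mathcal M}^{h,\ell}_n(\pi)+\frac{\ln(1/\delta)}{\lambda n}\Big),\tag{2}$$

$$U^{\lambda,h}_\infty(\pi)=\psi_\lambda\Big(-\frac1{\lambda n}\sum_{i=1}^n\ln(1-\lambda h_i)+\frac{\ln(1/\delta)}{\lambda n}\Big).\tag{3}$$

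The LS bound is (3) with $h_i=z_i$. The exponential in $\psi_\lambda$ cancels the logarithms, which leaves

$$U^\lambda_{\rm LS}(\pi)=\frac{1-(\delta W_\lambda)^{1/n}}{\lambda},\qquad\text{where}\quad W_\lambda=\prod_{i=1}^n(1-\lambda z_i).\tag{4}$$

**Proposition 1 (Empirical moments risk bound).** *Fix a policy $\pi$, $\lambda>0$ and $\delta\in(0,1]$.*

*(a) With probability at least $1-\delta$, we have $R(\pi)\le U^\lambda_{\rm LS}(\pi)$.*

*(b) On every dataset, $U^\lambda_{\rm LS}(\pi)\le U^{\lambda,h}_L(\pi)$ for all $L\in\{1,2,\dots,\infty\}$ and all $h$ satisfying (C1).*

*Hence, on a single event of probability at least $1-\delta$,*

$$R(\pi)\le U^{\lambda,h}_L(\pi)\qquad\text{for all }L\text{ and all }h\text{ satisfying (C1)}.$$

The proof is in Appendix C.1. Fixing $h$ and a finite $L$ gives exactly the main result of [1], its Proposition 1. The cases $L=1$ and $L=\infty$ give its Corollaries 4 and 5.

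The statement above is stronger in two respects. First, $h$ and $L$ may be chosen after seeing the data. Second, LS is shown to be the tightest bound of the entire family. The unconditional comparisons in [1] place LS below the bounds with $L=1$ and $L=\infty$, whereas (b) covers every order. Table 1 lists what the new proof removes.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Scalar inequality | Lemma on a normalized Taylor remainder: integral form, change of variables, monotonicity, then its value at zero (App. D, F.1) | Drop $t^{2L}\ge0$ from an integrand |
| Tail bound for finite $L$ | A centered variable and an exponential moment bound depending on $(h,L)$, then Chernoff's inequality and inversion (App. F.1) | Markov's inequality for $W_\lambda$ |
| Tail bound for $L=\infty$ | A second Chernoff argument (App. F.6) | No further step |
| Tightness of LS | Conditional monotonicity in $L$, KKT conditions for $L=1$, and optimization for $L=\infty$ (App. F.2–F.4, F.7) | No further step |

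*Table 1: The steps of the two proofs.*

### 3.2 Global clipping at every order

Sakhi et al. determine the best regularizer for $L=1$, which they call global clipping, and for $L=\infty$. The integral in our proof settles all the orders in between, because its integrand changes sign at the same point for every finite $L$.

**Proposition 2 (Optimal regularizer for finite $L$).** *For every $\lambda>0$, every finite $L\ge1$ and every dataset, $U^{\lambda,h}_L(\pi)$ is minimized under (C1) by*

$$h_*(p,q,c)=\max(pc/q,\,-1/\lambda).$$

*The minimal values $U^\lambda_L(\pi)=U^{\lambda,h_*}_L(\pi)$ satisfy*

$$U^\lambda_1(\pi)\ge U^\lambda_2(\pi)\ge U^\lambda_3(\pi)\ge\dots\ge U^\lambda_{\rm LS}(\pi).$$

This contains Proposition 3 of [1], which compares each order with $L=1$. The proof is in Appendix C.2.

### 3.3 Optimality of logarithmic smoothing

Our proof certifies a bound by checking that each of its terms lies above the corresponding LS term. One may ask whether a finer probabilistic argument could certify other bounds of the same shape. It cannot.

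**Proposition 3 (Characterization of valid bounds).** *Fix $\lambda>0$. Let $\varphi$ be a real measurable function on $[0,1]\times(0,1]\times[-1,0]$ with $\varphi(p,q,0)=0$. The following are equivalent.*

*(i) For every bandit problem, all policies $\pi_0,\pi$, every $n\ge1$ and every $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$R(\pi)\le\psi_\lambda\Big(\frac1n\sum_{i=1}^n\varphi(p_i,q_i,c_i)+\frac{\ln(1/\delta)}{\lambda n}\Big).\tag{5}$$

*(ii) For all $(p,q,c)$, we have $\varphi(p,q,c)\ge-\frac1\lambda\ln(1-\lambda pc/q)$.*

Appendix C.3 gives the proof. Condition (C1) forces $h(p,q,0)=0$, so (2) and (3) have the form (5). The termwise inequality in our proof is therefore equivalent to the validity of these bounds.

The reduction to $W_\lambda$ has a further use: a stronger tail bound for this one product carries over to the whole family. A recent inequality of Ming et al. [18] yields the following.

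**Corollary 4 (Data-dependent $\lambda$).** *Fix $\pi$ and $\delta\in(0,1]$. With probability at least $1-\delta$, the inequality $R(\pi)\le U^{\lambda,h}_L(\pi)$ holds simultaneously for all $\lambda>0$, all $L$ and all $h$ satisfying (C1). On this event, every such $h$ satisfies*

$$R(\pi)\le\hat R^h_n(\pi)+\sqrt{\frac{2\hat{\mathcal M}^{h,2}_n(\pi)\ln(1/\delta)}{n}} .$$

This justifies the sample-dependent choice of $\lambda$ made in the comparison with empirical Bernstein in [1, App. F.5]. The proof is in Appendix C.4. Propositions 1–3 do not depend on it or on [18].

## 4 Conclusion

The empirical moments bounds for regularized IPS rest on one probabilistic fact, Markov's inequality for $\prod_i(1-\lambda z_i)$. Regularizing the terms and truncating the logarithm at an even order are deterministic operations that can only raise the bound. This gives a short proof of the whole family and explains why LS is its tightest member. Proposition 3 assumes that a zero cost contributes nothing to the bound. It would be interesting to characterize the valid bounds without this assumption, which would allow control variates.

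## A Limitations

The original proof is already elementary. Ours removes steps from it and introduces no new concentration technique. We do not revisit the selection and PAC-Bayesian learning results of [1]. Proposition 3 concerns bounds of the form (5) in which a single $\varphi$ serves all $n$ and $\delta$, and it does not rule out tighter bounds of other forms.

## B Extended related work

**Product statistics.** Testing a nonnegative mean with a product of affine functions of the data goes back at least to Kaplan [10] and Wang and Zhao [11]. Such products are the wealth processes of the betting literature [12], and they have been used for OPE [8, 13, 14]. Part (a) of our proof is this classical argument. It is equivalent to the Chernoff computation in [1, App. F.6] for $h_i=z_i$, written without logarithms.

**Lower bounds on the logarithm.** It is a textbook fact that the even-order Taylor polynomials of $\ln(1+x)$ lie below it for $x\ge0$. The geometric sum that proves this is also the starting point of the monotonicity lemma in [1, App. D]. Related polynomial bounds appear in [15] and, at higher order, in [16]. They are used to bound the wealth from below in [12, 13, 16].

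**Comparing an estimator with a logarithm.** This device underlies Catoni's estimator [17]. In offline bandits, Gabbianelli et al. [6] use it for implicit exploration, and Ryu et al. [8] use it for a class of score functions. Here it is applied to the whole moment family, after the tail bound has been taken. We know of no earlier proof of (2) for general $L$ other than that of [1].

## C Proofs of OPE

### C.1 Proof of the empirical moments risk bound (Proposition 1)

*Proof.* **(a)** By independence and (1), the positive variable $W_\lambda$ satisfies

$$\mathbb E[W_\lambda]=(1-\lambda\mathbb E[z_1])^n\le(1-\lambda R(\pi))^n .$$

By Markov's inequality, $\delta W_\lambda\le(1-\lambda R(\pi))^n$ with probability at least $1-\delta$. Taking $n$-th roots and using (4) gives $R(\pi)\le U^\lambda_{\rm LS}(\pi)$.

**(b)** Let $L\ge1$ be an integer. For $t\le0$ we have $1+t+\dots+t^{2L-1}=\frac{1-t^{2L}}{1-t}\le\frac1{1-t}$. Since $z_i\le h_i\le0$, integrating over $[\lambda h_i,0]$ gives

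$$-\sum_{\ell=1}^{2L}\frac{(\lambda h_i)^\ell}{\ell}=\int_{\lambda h_i}^0\frac{1-t^{2L}}{1-t}\,dt\ \le\ \ln(1-\lambda h_i)\ \le\ \ln(1-\lambda z_i).\tag{6}$$

Sum over $i$, multiply by $-1/(\lambda n)$, add $\ln(1/\delta)/(\lambda n)$ and apply the increasing function $\psi_\lambda$. The result is $U^{\lambda,h}_L(\pi)\ge U^{\lambda,h}_\infty(\pi)\ge U^\lambda_{\rm LS}(\pi)$. ∎

### C.2 Proof of the optimality of global clipping (Proposition 2)

*Proof.* The bound $U^{\lambda,h}_L(\pi)$ is a decreasing function of each of the $n$ integrals in (6). Under (C1), the lower limit $\lambda h_i$ lies in $[\lambda z_i,0]$. The integrand is nonnegative on $[-1,0]$ and negative on $(-\infty,-1)$. Each integral is therefore largest when $\lambda h_i=\max(\lambda z_i,-1)$. The function $h_*$ satisfies (C1) and achieves this for all $i$ at once.

With $h=h_*$, the interval of integration is contained in $[-1,0]$ and does not depend on $L$. On $[-1,0]$ the integrand is nondecreasing in $L$, so $U^\lambda_{L+1}(\pi)\le U^\lambda_L(\pi)$. The comparison with $U^\lambda_{\rm LS}(\pi)$ is Proposition 1(b). ∎

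### C.3 Proof of the characterization of valid bounds (Proposition 3)

*Proof.* Under (ii), the right side of (5) is at least $U^\lambda_{\rm LS}(\pi)$, so (i) follows from Proposition 1(a).

Assume (i) and fix $(p,q,c)$. Consider one context and two actions with deterministic costs $c$ and $0$. Take $\pi_0=(q,1-q)$ and $\pi=(p,1-p)$, so that $R(\pi)=pc$. Let $N\sim\mathrm{Bin}(n,q)$ be the number of times the first action is logged, and put

$$V=\frac{e^{-\lambda N\varphi(p,q,c)}}{(1-\lambda pc)^n}.$$

Since $\varphi$ vanishes at zero cost, (5) is equivalent to $V\le1/\delta$. Thus $\mathbb P(V>1/\delta)\le\delta$ for all $\delta\in(0,1]$.

It follows that $v\,\mathbb P(V=v)\le1$ for every $v>0$. This is immediate for $v\le1$, and for $v>1$ we let $\delta$ decrease to $1/v$. As $V$ takes at most $n+1$ values,

$$n+1\ \ge\ \mathbb E[V]=\Big(\frac{1-q+q\,e^{-\lambda\varphi(p,q,c)}}{1-\lambda pc}\Big)^n .$$

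This holds for every $n$, so the ratio in parentheses is at most $1$. Rearranging gives $e^{-\lambda\varphi(p,q,c)}\le1-\lambda pc/q$, which is (ii). ∎

### C.4 Proof of the bound with data-dependent $\lambda$ (Corollary 4)

We use the following result of Ming et al. [18, Theorem 3.3 and inequality (9)]. If $E_1,\dots,E_n$ are independent nonnegative random variables with means at most $1$, then for every $x>0$,

$$\mathbb P\Big(\sup_{b\in[0,1]}\prod_{i=1}^n(1-b+bE_i)\ge x\Big)\le\frac1x.\tag{7}$$

*Proof.* Write $R=R(\pi)$. We claim that, with probability at least $1-\delta$,

$$\delta W_\lambda\le(1-\lambda R)^n\qquad\text{for all }\lambda>0.$$

If $R=0$, then (1) and $z_i\le0$ force $z_i=0$ almost surely, and the claim is clear. If $R<0$, the variables $E_i=z_i/R$ are independent and nonnegative, with mean at most $1$ by (1). For $b=-\lambda R/(1-\lambda R)\in(0,1)$, we have

$$\prod_{i=1}^n(1-b+bE_i)=\frac{W_\lambda}{(1-\lambda R)^n}.$$

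The claim then follows from (7) with $x=1/\delta$.

On this event, (4) and Proposition 1(b) give $R\le U^\lambda_{\rm LS}(\pi)\le U^{\lambda,h}_L(\pi)$ for all $\lambda$, $L$ and $h$. Taking $L=1$ and using $\psi_\lambda(x)\le x$, we obtain

$$R\le\hat R^h_n(\pi)+\inf_{\lambda>0}\Big\{\frac\lambda2\hat{\mathcal M}^{h,2}_n(\pi)+\frac{\ln(1/\delta)}{\lambda n}\Big\}=\hat R^h_n(\pi)+\sqrt{\frac{2\hat{\mathcal M}^{h,2}_n(\pi)\ln(1/\delta)}{n}}.\qquad∎$$
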